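# Convex Hulls of Greedy Expansions: The Real Bases with Polynomially Many Facets

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a real base $\beta>1$, this paper studies the convex hull of the digit vectors of length $p$ that occur in greedy base-$\beta$ expansions. These are the nonnegative integer vectors all of whose suffixes obey a lexicographic upper bound. We determine exactly the bases for which the number of facets is polynomial in $p$. They form four explicit families built from mechanical sequences. Each such base has $O(p^4)$ facets, and the exponent 4 is attained. Every other base has at least $2^{cp}$ facets for some $c>0$ and infinitely many $p$. The number of facets is linear if and only if the quasi-greedy expansion of 1 is a periodic mechanical sequence.

**Keywords** convex hull, facets, lexicographic ordering, $\beta$-expansion

## 1 Introduction

Given a real number $\beta>1$ and a length $p$, this paper counts the facets of $\operatorname{conv}(S_p)$, where $S_p$ consists of the first $p$ digits of the greedy base-$\beta$ expansions of the numbers in $[0,1)$. Parry [11] described this set by lexicographic orderings. Let $\sigma$ delete the first letter of a sequence. Call a sequence $\alpha=\alpha_1\alpha_2\cdots$ of nonnegative integers a *base sequence* if it is not eventually zero and all its *shifts* $\sigma^k\alpha$, $k\ge0$, satisfy $\sigma^k\alpha\preceq\alpha$. The equation $\sum_k\alpha_k\beta^{-k}=1$ is a bijection between base sequences and numbers $\beta>1$, with $\alpha$ known as the quasi-greedy expansion of 1, and

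$$S_p=\{x\in\mathbb Z^p_{\ge0}:\ x_i\cdots x_p\preceq\alpha_1\cdots\alpha_{p-i+1}\ \text{ for all } i\}.\tag{1}$$

Let $f(p)$ be the number of facets of $\operatorname{conv}(S_p)$. All constants below may depend on $\beta$.

Adams, Belotti and Shen [1] showed that a single lexicographic bound on the integer points of a box gives a hull with linearly many facets, and they applied this to base-$n$ expansions. We ask what becomes of the linear count when the base need not be an integer. It survives for the golden ratio, where $\alpha=(10)^\infty$ and the inequalities $x_i+x_{i+1}\le1$ suffice. In general, however, the hull is smaller than the intersection of the hulls of the individual restrictions in (1).

The answer requires three constructions, in which $\eta$ denotes a binary sequence.

- For real $\rho>0$, the *mechanical sequence* $M_\rho$ has $k$th partial sum $\lceil\rho k\rceil$.
- For $\rho=P/Q>0$ in lowest terms with $Q\ge2$, the sequence $\Phi^\rho(\eta)$ has $k$th partial sum $\lceil\rho k\rceil$ if $Q\nmid k$, and $\rho k+\eta_{k/Q}$ if $Q\mid k$.
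- For integers $0\le b<n$, the sequence $\Psi^{n,b}(\eta)$ has $k$th letter $n+\eta_k$ if $\eta_{k-1}=0$, and $b+\eta_k$ if $\eta_{k-1}=1$. Here $\eta_0=0$.

Theorem 2 shows that $f(p)$ is polynomially bounded exactly for the following families.

| Family | $\alpha$ | Parameters | $f(p)$ |
|---|---|---|---|
| I | $M_\rho$ | $\rho>0$ | $O(p^2)$ |
| II | $\Phi^\rho(M_\tau)$ | rational $\tau\in(0,1]$ | $O(p^3)$ |
| III | $\Psi^{n,b}(M_\tau)$ | rational $\tau\in(0,1]$ | $O(p^2)$ |
| IV | $\Psi^{n,b}(\Phi^{1-1/m}(M_\tau))$ | integer $m\ge2$, rational $\tau\in(0,\frac12]$ | $O(p^4)$ |

Every other base has exponentially many facets for infinitely many $p$. The count is linear exactly when $\alpha=M_\rho$ with $\rho$ rational.

Earlier polyhedral work treats one lexicographic bound, or an upper and a lower bound on the same vector. The binary case goes back to Laurent and Sassano [9], and the integer case appears in [1, 3, 7]. A different convex set attached to $\beta$-expansions, that of digit frequencies, is studied in [4]. We know of no earlier classification of bases by the facets of $\operatorname{conv}(S_p)$.

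Several of our tools come from symbolic dynamics. The position of mechanical sequences among base sequences (Lemma 3) is known; see [5, 8]. The coding $\Phi^\rho$ is a form of the renormalization of Lorenz maps [6]. Related substitutions, and words whose suffixes stay above a threshold, occur in the study of the $\beta$-transformation with a hole [2].

We use two conventions. First, $w_{>i}$ is the part of a word $w$ after position $i$. Second, a finite word is padded with zeros when compared with a sequence, so it never ties with a sequence that is not eventually zero. Thus $S_p$ consists of the words of length $p$ all of whose suffixes are $\prec\alpha$. We call such words *admissible*.

## 2 Construction of Valid Inequalities

An admissible word $x$ has *states* $s_0=\alpha,s_1,s_2,\dots$, defined as follows. Let $d_i$ be the first letter of $s_{i-1}$. Put $s_i=\sigma s_{i-1}$ if $x_i=d_i$, and $s_i=\alpha$ if $x_i<d_i$. By induction, $x_1\cdots x_iy$ is admissible if and only if $y$ is admissible and $y\prec s_i$. Hence admissibility amounts to $x_i\le d_i$ at every step.

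A *threshold sequence of order $q$* is a list $t_1,\dots,t_{q-1}$ of shifts of $\alpha$. A word $w$ ending at position $q$ *passes* step $i$ if $w_i=0$ or $w_{>i}\succ t_i$. For $0\le i<q$, let $B_i$ be the set of admissible words $w_{i+1}\cdots w_q$ that have $w_q\ge1$ and pass steps $i+1,\dots,q-1$. Its members are called *witnesses*. Define

$$\gamma_q=1,\qquad\gamma_i=|\{w\in B_i:w\succ t_i\}|\quad(1\le i<q),$$

and consider the inequality

$$\sum_{i=1}^q\gamma_ix_i\le|B_0|.\tag{2}$$

As in [1], the coefficients are computed backward from a final coefficient of 1.

**Lemma 1** *Inequality (2) is valid for $S_p$ when $q\le p$. Its slack at $x\in S_p$ equals $d_q-x_q$ if every step $i<q$ satisfies one of the following conditions:*

1. *$x_i=d_i$, and either $d_i=0$ or $\sigma s_{i-1}\succeq t_i$;*
2. *$x_i=d_i-1$ and $\sigma s_{i-1}\preceq t_i$;*
3. *$x_i<d_i$ and $t_i=\alpha$.*

*Proof* For a shift $s$, let $V_i(s)=|\{w\in B_i:w\prec s\}|$, so that $V_i(\alpha)=|B_i|=\gamma_i+V_i(t_i)$. Let $d$ be the first letter of $s$. Then $V_{q-1}(s)=d$, and sorting witnesses by their first letter gives

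$$V_{i-1}(s)=\begin{cases}V_i(\sigma s)&\text{if }d=0,\\ d\gamma_i+\max\{V_i(\sigma s),V_i(t_i)\}&\text{if }d\ge1.\end{cases}$$

Put $\delta_i=V_{i-1}(s_{i-1})-\gamma_ix_i-V_i(s_i)$. The slack of (2) telescopes to $\sum_{i<q}\delta_i+d_q-x_q$, and

$$\delta_i=\begin{cases}0&\text{if }d_i=0,\\ (V_i(t_i)-V_i(\sigma s_{i-1}))^+&\text{if }x_i=d_i\ge1,\\ (d_i-1-x_i)\gamma_i+(V_i(\sigma s_{i-1})-V_i(t_i))^+&\text{if }x_i<d_i.\end{cases}$$

Thus $\delta_i\ge0$, with equality under each of the three conditions. □

*Remark 1* The set $B_i$ depends only on the thresholds after step $i$. Suppose that two threshold sequences of equal order last differ at step $i$, and that a word of $B_i$ lies between their two thresholds there. Then they have different coefficients $\gamma_i$.

*Example 1* Let $\alpha=(1100)^\infty$, so that $\beta\approx1.7549$, and take the thresholds $\sigma\alpha,\sigma^2\alpha,\sigma^2\alpha$. Then $B_3=\{1\}$, $B_2=\{01,11\}$, $B_1=\{001,011,101\}$ and $B_0=\{0001,0011,0101\}$. Inequality (2) reads

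$$x_1+2x_2+x_3+x_4\le3.$$

It cuts off $(\frac12,1,\frac12,\frac12)$, which satisfies the inequalities of [1] for each separate restriction in (1).

## 3 Convex Hull Representation

To count facets, we must single out the thresholds that are needed. The *run* started after step $m\ge0$ has *letter* $\alpha_k$ and *tail* $\sigma^k\alpha$ at step $m+k$. It *passes* this step if $\alpha_k=0$ or $\sigma^k\alpha\succeq t_{m+k}$.

A shift is *available* at step $i$ if it is the tail there of a run that has a nonzero letter at step $i$ and has passed all its earlier steps. In addition, $\alpha$ is available at every step if $\alpha_1\ge2$. A threshold sequence is *proper* if each $t_i$ is available at step $i$. Note that $\sigma\alpha$ is always available.

**Theorem 1** *The polytope $\operatorname{conv}(S_p)$ consists of the $x\ge0$ that satisfy (2) for all proper threshold sequences of orders $q\le p$. Each such inequality defines a facet of $\operatorname{conv}(S_q)$.*

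*Proof* We generate a random admissible word one letter at a time. If $d_i=0$, then $x_i=0$. Otherwise we use one of two rules, each with a parameter $\lambda_i\in[0,1]$.

- For a threshold $t_i$ supplied by a run, output $d_i$ if $\sigma s_{i-1}\succ t_i$, and $d_i-1$ if $\sigma s_{i-1}\prec t_i$. In case of equality, output $d_i$ with probability $\lambda_i$ and $d_i-1$ otherwise.
- For $t_i=\alpha$ with $\alpha_1\ge2$, output $d_i-1$ with probability $\lambda_i$ and 0 otherwise.

Both rules meet the conditions of Lemma 1. Every state reached is $\alpha$ or the tail of a run that has passed all its steps.

Let $\bar x\ge0$ satisfy the stated inequalities. Suppose that rules with available thresholds give $\mathbb Ex_i=\bar x_i$ for all $i<q$. Taking expectations in Lemma 1 shows that (2) at $\bar x$ says $\bar x_q\le\mathbb Ed_q$. Let $t_q$ move upward through the thresholds supplied by runs, lowering $\lambda_q$ from 1 to 0 at each. The mean of $x_q$ moves continuously from $\mathbb Ed_q$ to $\mathbb E(d_q-1)^+$. If the last number is positive, the second rule gives all smaller nonnegative means. So we can arrange $\mathbb Ex_q=\bar x_q$, and induction gives $\bar x\in\operatorname{conv}(S_p)$.

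Now fix a proper sequence of order $q$, take all $\lambda_i\in(0,1)$, and set $x_q=d_q$. The words generated are tight for (2). By induction, $\alpha$ and the tail of every run that has passed all its steps occur as states with positive probability. Hence $\mathbb Ex_i$, which depends only on $\lambda_1,\dots,\lambda_i$, has positive derivative in $\lambda_i$. The vectors $(\mathbb Ex_1,\dots,\mathbb Ex_{q-1})$ therefore fill an open set, and the tight face has dimension $q-1$. The polytope is full-dimensional because $S_q$ contains 0 and the unit vectors. □

Let $g(q)$ be the number of distinct vectors $\gamma$ given by proper sequences of order $q$. Fix $\ell\ge1$ with $\alpha_{\ell+1}\ge1$.

**Lemma 2** *We have $\frac1{\ell+1}\sum_{q\le p}g(q)\le f(p)\le p+\sum_{q\le p}g(q)$.*

*Proof* Theorem 1 gives the upper bound. Since $\operatorname{conv}(S_q)$ is the face $x_{q+1}=\dots=x_p=0$, each inequality counted by $g(q)$ is the restriction of a facet inequality of $\operatorname{conv}(S_p)$. The latter has nonnegative coefficients, because $S_p$ is closed under lowering entries.

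The preceding proof gives a tight word with $s_{q-1}=\alpha$ and $x_q=\alpha_1$. Padded with zeros, it has state $\alpha$ from step $q+\ell$ onward, so any later zero can be changed to 1. Thus the last nonzero coefficient of the facet has index in $[q,q+\ell]$. Each facet consequently arises at most $\ell+1$ times. □

*Remark 2* The following test for properness will be used often. Put

$$\mu_k=\min\{\sigma^h\alpha:1\le h\le k,\ \alpha_h\ge1\}.$$

Say that step $i$ has *depth* $k$ if the runs started after steps $i-1,\dots,i-k$ have passed all their steps through $i$. Every step has depth 0. If step $i-1$ has depth $k-1$, then every $\sigma^h\alpha$ with $1\le h\le k$ and $\alpha_h\ge1$ is available at step $i$. Any choice $t_i\preceq\mu_k$ then gives step $i$ depth $k$.

## 4 Mechanical Sequences and Codings

Let $U_\rho$ be the sequence with partial sums $\lfloor\rho k\rfloor+1$. It equals $M_\rho$ when $\rho$ is irrational.

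**Lemma 3** *Every base sequence $\alpha$ has a unique slope $\rho>0$ with $M_\rho\preceq\alpha\preceq U_\rho$. If $\alpha\ne M_\rho$, then $\rho$ is rational, say $P/Q$ in lowest terms, and $\alpha$ shares its first $Q$ letters with $U_\rho$.*

*Proof* Comparing partial sums gives $U_\rho\prec M_{\rho'}$ for $\rho<\rho'$. Moreover, $M_{\rho'}$ tends letterwise to $M_\rho$ as $\rho'\uparrow\rho$, and to $U_\rho$ as $\rho'\downarrow\rho$. Hence $\rho=\sup\{\rho':M_{\rho'}\preceq\alpha\}$ is the unique slope. It is positive because $\alpha\succ10^\infty$.

For rational $\rho$, the sequences $M_\rho$ and $U_\rho$ first differ in letter $Q$, and they differ there by 1. If $\alpha\succ M_\rho$ began with the period of $M_\rho$, then deleting all initial copies of that period would leave a shift exceeding $\alpha$. □

**Lemma 4** *Suppose that each suffix of a word is at most the equally long prefix of $U_\rho$. Then any $k$ consecutive letters have sum at most $\rho k+1$. The bound is strict if $M_\rho$ replaces $U_\rho$.*

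*Likewise, suppose that each suffix is at least the equally long prefix of the sequence with partial sums $\lceil\rho k\rceil-1$. Then any $k$ consecutive letters have sum at least $\rho k-1$. The bound is strict if the partial sums $\lfloor\rho k\rfloor$ are used instead.*

*Proof* A block of consecutive letters inherits the hypothesis. If it is a prefix of the bounding sequence, the claim is clear. Otherwise, for the upper bounds, it begins with such a prefix whose last letter has been lowered. This initial part has sum at most $\rho$ times its length; delete it and use induction. The lower bounds are symmetric. □

We next give $\Phi^\rho$ and $\Psi^{n,b}$ a common notation. For $\rho=P/Q$ with $Q\ge2$, let a letter $d$ change a *height* by $Qd-P$. Start at a height $e\in\{0,\dots,Q\}$ and keep all heights in this range. Each letter is forced, except once every $Q$ steps, when the new height may be 0 or $Q$. Regard these two heights as the *bits* 0 and 1. Let $\Phi_e(\eta)$ be the sequence obtained by reading successive bits from $\eta$. Then $\Phi_0=\Phi^\rho$ and $\Phi_0(1^\infty)=U_\rho$, while $\Phi_Q(0^\infty)$ is $M_\rho$ with its first letter lowered by 1.

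For $Q=1$ and $\rho=n$, fix $b$ and define $\Phi_e(\eta)$ as $\Psi^{n,b}(\eta)$ with $\eta_0=e$. The height is now the latest bit.

In both settings, $\Phi_e$ is strictly increasing, and a step that reads the bit 1 has a nonzero letter. A suffix of $\Phi_e(\eta)$ is $\Phi_{e'}(\eta')$, where $e'$ is the current height and $\eta'$ consists of the unread bits. We also have

$$\Phi_0(0^\infty)=M_\rho,\qquad\Phi_{e+1}(1^\infty)\preceq\Phi_e(0^\infty).\tag{3}$$

The second relation is an equality for $Q\ge2$, and it reads $(b+1)^\infty\preceq n^\infty$ for $Q=1$. Thus greater starting heights give smaller sequences.

For a finite binary word $z$, the word $\Phi_e(z)$ stops when the last bit is read. If $z$ ends in 1, then $\Phi_e(0^\infty)\prec\Phi_e(z)\prec\Phi_e(1^\infty)$.

The next lemma provides long witnesses. Braces denote fractional parts.

**Lemma 5** *Let $\alpha$ have slope $\rho$, and suppose that it is not a periodic mechanical sequence. If $\rho$ is irrational, put $K=\infty$ and $k(l)=l$. Otherwise let $K$ be any positive multiple of $Q$ such that $\alpha$ and $U_\rho$ share their first $K$ letters, and let $k(l)\in\{1,\dots,K\}$ be congruent to $l$ modulo $K$.*

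*Take any of the infinitely many $N$ with $\{\rho k\}\le\{\rho N\}$ for all $k\le N$. Let $z$ be the word of length $N$ with partial sums $\lfloor\rho k\rfloor$ for $k<N$ and total $\lfloor\rho N\rfloor+1$. Then, for $1\le l<N$,*

$$z_{>l}\succ\sigma^lU_\rho\succeq\sigma^{k(l)}\alpha,\qquad z_l=\alpha_{k(l)}\ \text{ if }k(l)\ge2.\tag{4}$$

*Put $t_l=\sigma^{k(l)}\alpha$ if $\alpha_{k(l)}\ge1$, and $t_l=\sigma\alpha$ otherwise. This sequence of order $N$ is proper, and $z\in B_0$.*

*Proof* The first $j$ letters of any suffix of $z$ sum to at most $\lfloor\rho j\rfloor+1$. When they include the last letter, this follows from the choice of $N$. If the suffix is longer than $K$, its first $K$ letters sum to only $\rho K$. Since $\alpha$ and $U_\rho$ share $K$ letters, $z$ is admissible.

For $l\ge1$, the word $z_{>l}$ is a prefix of $\sigma^lU_\rho$ with its last letter raised. Also $\sigma^lU_\rho=\sigma^{k(l)}U_\rho$. Together with $\alpha\preceq U_\rho$, this gives (4). The runs started after steps $0,K,2K,\dots$ pass their first $K$ steps, and they supply the thresholds $\sigma^{k(l)}\alpha$. By (4), $z$ passes every step. □

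We call these runs the *shadows* of $z$.

## 5 Bases with Few Facets

Suppose that $\alpha$ has finitely many shifts, the least being $\alpha_*$. Call a nonempty admissible word *relevant* if all its nonempty suffixes exceed $\alpha_*$. A witness exceeding $\alpha_*$ is relevant, because deleting an initial zero increases it, and deleting a nonzero letter leaves the empty word or a word above a threshold. So only relevant witnesses contribute to $\gamma$.

Call step $i$ a *cut* if some relevant word in $B_i$ is $\prec t_i$. The cuts and their thresholds determine all relevant witnesses, and hence $\gamma$. By Lemma 2, for any constants $r$ and $C$:

$$\text{if every proper sequence has at most $r$ cuts at steps $i\le q-C$, then } f(p)=O(p^{r+1}).\tag{5}$$

**Lemma 6** *Let $\tau\in(0,1]$ be rational with denominator $R$.*

*(a) If $\alpha=M_\tau$, every relevant word has length less than $R$.*

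*(b) If $\alpha=\Phi^\rho(M_\tau)$ and $\tau<1$, the sufficiently long relevant words fall into at most two types, preserved by deleting the first letter. Words of equal type and length agree with a common shift of $M_\rho$, except in their last $QR$ letters. They lie on the same side of each shift of $\alpha$ as that shift of $M_\rho$ does.*

*Proof* For a relevant word $w$, let $w^-$ be $w$ with its last letter lowered by 1. Each suffix of either word lies weakly between the equally long prefixes of $\alpha_*$ and $\alpha$.

(a) Every shift of $M_\tau$ has partial sums at least $\lfloor\tau k\rfloor$. By Lemma 4, any $R$ consecutive letters of $w$ or $w^-$ sum to $\tau R$. This cannot hold for the last $R$ letters of both words.

(b) Every shift of $\alpha$ lies between $\Phi_Q(0^\infty)$ and $U_\rho$. By Lemma 4, each suffix of $w$ or $w^-$ changes the height by at most $Q$ in absolute value. Give $w$ the final height $Q$, so that $w^-$ has final height 0. All heights of $w$ then lie in $[0,Q]$. Let $z$ list its bits, including one for the initial height if that is 0 or $Q$.

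Write $\eta=M_\tau$, with least shift $\eta_*$. Since $\alpha=\Phi_0(\eta)$ and $\alpha_*\succeq\Phi_Q(\eta_*)$, a nonempty suffix of $z$ immediately following a 0 is $\prec\eta$, and one immediately following a 1 is $\succ\eta_*$. For binary $u$ we have $0u\preceq u\preceq1u$. Hence a nonempty suffix preceded anywhere by both a 0 and a 1 is relevant for $\eta$. By (a), all but the last $R$ bits of $z$ are equal.

Call their common value the type. It confines the heights before the last $QR$ letters to $[0,Q-1]$ or to $[1,Q]$. Their residues modulo $Q$ are fixed by the distance to the end. This proves the agreement with a shift of $M_\rho$. Finally, $\alpha$ is periodic and exceeds $M_\rho$, so none of its finitely many shifts is a shift of $M_\rho$. This proves the last claim. □

**Lemma 7** *Families I–IV satisfy the bounds in the table of Section 1. If $\alpha=M_\rho$ with $\rho$ rational, then $f(p)=O(p)$.*

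*Proof* First let $\alpha$ be $M_\rho$ or $U_\rho$. By Lemma 4, the inequalities

$$x_{i+1}+\dots+x_{i+k}\le\alpha_1+\dots+\alpha_k$$

are valid, and for nonnegative integer vectors they imply (1). Their matrix has the consecutive ones property, so together with $x\ge0$ they describe the hull [10]. There are $O(p^2)$ of them. For $\alpha=M_{P/Q}$, those with $k>Q$ are sums of shorter ones, which leaves $O(p)$. This covers family I and the case $\tau=1$ of family II. In the remaining cases we apply (5) with $C$ large and consider only steps $i\le q-C$.

*Family II with $\tau<1$.* At a cut, all relevant words of some type in $B_i$ are $\prec t_i$, by Lemma 6(b). Such a word $w$ can extend to a witness only as $0w$. If $0w$ were relevant, then $\rho<1$, so $\alpha_1=1$ and $w\prec t_i\preceq\sigma\alpha$. The word $1w$ would then be relevant too, with the type of $0w$ but a different first letter. This contradicts Lemma 6(b). The type is therefore absent from $B_{i-1},\dots,B_0$, and there are at most two cuts.

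*Families III and IV.* Write $\alpha=\Phi_0(\eta)$ in the setting $Q=1$. Call a shift *high* or *low* according as its height is 0 or 1. Every low shift is below every high one, and the largest low shift is $\sigma\alpha$. Call a relevant word *high* if it exceeds a high shift, *low* if it is $\prec\sigma\alpha$, and *middle* otherwise. A zero letter of $\alpha$ is always followed by a high shift. Therefore:

$$\text{if $0w$ is relevant, then $w$ is high.}\tag{6}$$

We claim that a high or low relevant word $w$ equals $\Phi_e(z)$, with $e=0$ or $1$ respectively, where $ez$ is relevant for $\eta$. Indeed, $w$ lies between two shifts $\Phi_e(s)\prec\Phi_e(\tilde s)$ of $\alpha$, so its first letter encodes a bit $z_1$. If $z_1=0$, comparison with $\Phi_e(s)$ shows that the rest of $w$ is high. If $z_1=1$, comparison with $\Phi_e(\tilde s)$ shows that it is low or empty. By induction, $w=\Phi_e(z)$ with $s\prec z\prec\tilde s$ and $z$ relevant for $\eta$. If $e=1$, then $z\prec\sigma\eta$, so $1z$ is relevant. If $e=0$, then $s\ne\eta$, so $0s$ is a shift of $\eta$ and $0z$ is relevant. This proves the claim.

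By Lemma 6, all long relevant words are middle in family III. In family IV, the others inherit at most two types from $\eta$.

We next show that if $t_i$ is high, then $B_i$ contains no high word. Only family IV needs proof. By Lemma 6(b), a high word has the form $\Phi_0(1^{m-1}z')$, where $z'$ agrees with $(01^{m-1})^\infty$ on a long prefix. Its letter at step $i'=i+m-1$ is nonzero, so $t_{i'}\prec\Phi_1(z')$. Thus $t_{i'}$ is the tail $\Phi_1(\sigma^k\eta)$ of a run of some length $k$, and $\sigma^k\eta\prec(01^{m-1})^\infty$.

In the coding $\Phi^{1-1/m}$ that defines $\eta$, the sequence $(01^{m-1})^\infty$ is the least one starting at height $m-1$. By (3), $\eta$ is therefore at height $m$ after $k$ letters. As $\tau\le\frac12$, the sequence $M_\tau$ has no two consecutive ones, so the height was 0 exactly $m$ letters earlier. Hence $\eta_{k-m+1}\cdots\eta_k=1^m$. The run thus had a nonzero letter and a low tail at step $i$. It did not pass that step, contrary to properness.

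Consequently, by (6), a high threshold leaves no relevant witness in $B_{i-1}$. At most one cut therefore has a high threshold. A cut with a low threshold has all words of some type below it, and it removes that type, again by (6). There is at most one cut in family III, and there are at most three in family IV. □

## 6 Bases with Many Facets

Call $\alpha$ *switchable* if, for some $c>0$ and infinitely many $q$, there are a threshold sequence $t$ of order $q$, at least $cq$ *special* steps $i$, and alternatives $\tilde t_i\succ t_i$ at these steps, with the following property. Whichever alternatives are used, the sequence is proper, and at each special step the set $B_i$ contains a word between $t_i$ and $\tilde t_i$. By Remark 1 and Theorem 1, this implies $f(q)\ge g(q)\ge2^{cq}$.

**Lemma 8** *Let $M_\rho\prec\alpha\preceq U_\rho$ with $\rho=P/Q$. Suppose that there are indices $j,k$ with $\alpha_j,\alpha_k\ge1$, and a letter $d$, such that*

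$$\sigma^k\alpha\preceq d\,(\sigma M_\rho)\prec\sigma^j\alpha\preceq M_\rho,$$

*where $\sigma^j\alpha=\mu_{Q-1}$ if $Q\ge2$. Then $\alpha$ is switchable.*

*Proof* Take $N$ and $z$ from Lemma 5 with $K=Q$, and fix a large multiple $D$ of $Q$. Let the special steps be the $i\equiv N\pmod D$ with $D\le i\le N-D$. At these steps put $t_i=\sigma^k\alpha$ and $\tilde t_i=\sigma^j\alpha$. Before the first special step put $t_i=\mu_i$. At any other step, lying $h$ steps after the latest special one, use $\mu_{Q-1+h}$. Either choice at a special step leaves depth $Q-1$, so Remark 2 gives properness.

At a special step, $\{\rho i\}=(Q-1)/Q$. Hence $z_{>i}$ is a prefix of $M_\rho$ with its last letter raised, and it exceeds both choices. All other thresholds from step $Q$ onward are $\preceq\mu_Q$, so $z$ passes them by (4). Thus $z_{>i}\in B_i$. Lowering its first letter to $d$ gives another word of $B_i$. This word exceeds $d\,(\sigma M_\rho)$ and agrees with it in at least $D-1$ letters. For large $D$, it lies between $t_i$ and $\tilde t_i$. □

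The next two lemmas apply to both settings $Q\ge2$ and $Q=1$. Primes mark thresholds and witnesses for $\eta$.

**Lemma 9** *Let $\alpha=\Phi_0(\eta)$, where $\eta$ is a binary base sequence, and let $t'$ be proper of order $N$ for $\eta$. Put $t_{Ql}=\Phi_Q(t'_l)$, and put $t_i=\mu_{\min\{i,Q\}}$ when $Q\nmid i$. Then $t$ is proper of order $QN$. If $l\ge1$ and $y\in B'_l$, then $\Phi_0(y)$ and $\Phi_Q(y)$ belong to $B_{Ql}$. In particular, $\alpha$ is switchable whenever $\eta$ is.*

*Proof* We have $\mu_Q=\Phi_Q(\sigma\eta)$. By (3), every threshold from step $Q$ onward is at most every tail of height less than $Q$. So step $i$ has depth $\min\{i,Q-1\}$, and the thresholds $\mu_{\min\{i,Q\}}$ are available. The run of $\alpha$ started after step $Qh$ can fail only at height $Q$. It fails there exactly when the run of $\eta$ started after step $h$ fails. Hence the thresholds $\Phi_Q(t'_l)$ are available too.

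A suffix of $\Phi_0(y)$ or $\Phi_Q(y)$ at height 0 is $\prec\alpha$ because $y$ is admissible for $\eta$. At a positive height it is $\prec M_\rho$. These words pass the steps ending below height $Q$ by (3), and the other steps because $y$ passes the corresponding ones. Finally, if $y$ lies between two thresholds for $\eta$, then $\Phi_Q(y)$ lies between their images. □

The codings also create switches that $\eta$ itself need not have.

**Lemma 10** *Let $\alpha=\Phi_0(\eta)$, where $\eta$ is a binary base sequence that is not periodic mechanical. Suppose that $Q\ge2$, or that $K$ in Lemma 5, applied to $\eta$, can be chosen so that the first $K$ letters of $\eta$ include a zero. Then $\alpha$ is switchable.*

*Proof* Apply Lemma 5 to $\eta$, of slope $\tau<1$, to obtain $N$, $z$, $k(l)$ and $t'$. Lift $t'$ to $t$ by Lemma 9, and put $w=\Phi_0(z)$. The shadows lift to runs of $\alpha$, which we also call shadows. Each threshold is supplied by the current shadow or by a run of length at most $Q$.

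Fix $L$ such that no $\sigma^h\eta$ with $0\le h\le K+2$ begins with $L$ zeros. This is possible also for $K=\infty$, since then $\eta=M_\tau$. Select indices $l\in[3,N-L-1]$ at mutual distances at least $L+2$, requiring $z_l=1$ if $Q\ge2$, and $\eta_{k(l)}=0$ if $Q=1$. We can select $\Omega(N)$ of them. Each gives one special step, as follows.

*Case $Q\ge2$.* Let $j\in\{1,\dots,Q-1\}$ be the step at which $\alpha$ first has height $Q-1$. The height rises at this step, so $\alpha_j\ge1$ and $\mu_{Q-1}=\Phi_{Q-1}(\eta)$. Make $i=Ql+j$ special. At step $Ql$, both $w$ and the shadow supplying $t_{Ql}$ have height $Q$. They therefore have the same letters at steps $Ql+1,\dots,i$. Put

$$\tilde t_i=\begin{cases}\Phi_{Q-1}(\sigma^{k(l)}\eta)&\text{if }w_i\ge1,\\ \Phi_{Q-1}(\eta)&\text{if }w_i=0.\end{cases}$$

This threshold is available, from that shadow in the first case and by Remark 2 in the second. The shadow passes it, and so does $w$, by (4). All runs of length less than $Q$ pass it because $\tilde t_i\preceq\mu_{Q-1}$. These include the next shadow if it has already started.

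*Case $Q=1$.* Make $i=l$ special. Here $k(l)\ge2$, so $z_l=0$. There are three possibilities.

- If $\alpha_{k(l)}\ge1$, take the tail of the shadow, $\tilde t_i=\Phi_0(\sigma^{k(l)}\eta)$.
- If $\alpha_{k(l)}=w_l=0$, take $\tilde t_i=\alpha$, which is available because $\alpha_1\ge2$.
- If $\alpha_{k(l)}=0<w_l$, then $\eta_{k(l)-1}\ne z_{l-1}$. By (4), $k(l)=2$, so $K$ is finite and $\eta_2=0$. Letters $K+1$ and $K+2$ of $U_\tau$ are then zero, and so are those of $\eta$. The previous shadow therefore passes step $l-1$ and has the nonzero letter $n$ at step $l$. Take its tail, $\tilde t_i=\Phi_0(\sigma^{K+2}\eta)\preceq\Phi_0(\sigma^lU_\tau)$.

Each time, the current shadow passes the step, and so does $w$, by (4).

In both cases, every choice of alternatives is thus proper, and $w$ passes all special steps. Moreover, $\tilde t_i=\Phi_{Q-1}(\sigma^h\eta)$ for some $h\le K+2$.

The word $y=0^Lz_{>l+L}$ belongs to $B'_l$. By Lemma 9, the suffix $v=\Phi_{Q-1}(y)$ of $\Phi_0(y)$ belongs to $B_i$ when no alternative is used. It coincides with $w$ from position $Q(l+L)+2$ onward, so it stays in $B_i$ under every choice. Finally, $v\succ\Phi_Q(1^\infty)\succeq t_i$ by (3), and $v\prec\tilde t_i$ by the choice of $L$. □

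These lemmas combine to give the classification.

**Theorem 2** *Let $\beta>1$ have base sequence $\alpha$.*

*(a) If $\alpha$ belongs to one of the families I–IV, then $f(p)$ satisfies the corresponding bound in the table of Section 1.*

*(b) Otherwise there is a $c>0$ such that $f(p)\ge2^{cp}$ for infinitely many $p$.*

*(c) We have $f(p)=O(p)$ if and only if $\alpha=M_\rho$ with $\rho$ rational.*

*Proof* Lemma 7 gives (a) and the "if" part of (c). For (b), we show that $\alpha$ is switchable. By Lemma 3, $M_\rho\prec\alpha\preceq U_\rho$ with $\rho=P/Q$.

Observe first that if $\alpha=\Phi_0(\eta)$ and $\eta$ is not eventually zero, then $\eta$ is a base sequence. Indeed, if $\eta_l=0$, then $\Phi_0(\sigma^l\eta)$ is a shift of $\alpha$, so $\sigma^l\eta\preceq\eta$. If $\eta_l=1$, then $\sigma^l\eta\preceq\sigma^{l-1}\eta$.

*Case $Q\ge2$.* For $0<h<Q$, the shift $\sigma^h\alpha$ begins with $\Phi_e(1)$ for some $0<e<Q$, and it is at most $\Phi_e(1^\infty)$. Hence $\Phi_Q(0^\infty)\prec\mu_{Q-1}\preceq M_\rho$. Lemma 8 therefore applies if

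$$\alpha_k\ge1\ \text{ and }\ \sigma^k\alpha\preceq\Phi_Q(0^\infty)\quad\text{for some }k.\tag{7}$$

Suppose that (7) fails. Starting from 0, the heights of $\alpha$ reach $Q$ at step $Q$, and by Lemma 4 they never exceed $Q$. If they became negative, the last visit to $Q$ before the first negative height would give (7). So $\alpha=\Phi_0(\eta)$ for a binary $\eta$. A last bit equal to 1 would also give (7), so $\eta$ is a base sequence. Since $\alpha$ is outside family II, Lemma 10 applies. In particular, every binary base sequence outside families I and II is switchable.

*Case $Q=1$.* Write $\rho=n$, so that $n^\infty\prec\alpha\preceq(n+1)n^\infty$. Put $\eta_k=1$ if $\sigma^k\alpha\preceq n^\infty$, and $\eta_k=0$ otherwise. Then $\eta_0=0$ and $\eta_1=1$. When $\eta_k=1$, let $\kappa_k\le n$ be the number of letters $d\ge0$ with $d\,n^\infty\prec\sigma^k\alpha$. These definitions give

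$$\alpha_{k+1}=\begin{cases}n+\eta_{k+1}&\text{if }\eta_k=0,\\ \kappa_k-1+\eta_{k+1}&\text{if }\eta_k=1.\end{cases}\tag{8}$$

If $\kappa_k$ takes two values on the indices with $\eta_k=1$ and $\alpha_k\ge1$, then Lemma 8 applies. So assume that it has a single value $\kappa$ there.

Suppose that $\kappa=0$. Then $\sigma\alpha\preceq0n^\infty$. Equality would give $\kappa_3=\alpha_3=n$, so $\sigma\alpha\prec0n^L$ for some $L\ge1$. For every $r$, the word $w=(0n^L)^r$ is admissible, and all its nonempty suffixes exceed $\sigma\alpha$. Use the threshold $\sigma\alpha$ everywhere, with the alternative $\alpha$ wherever $w_i=0$. The witnesses $w_{>i}$ show that $\alpha$ is switchable.

Suppose that $\kappa\ge1$. Induction with (8) shows that $\eta_k=1$ always implies $\alpha_k\ge1$. Thus $\alpha=\Psi^{n,\kappa-1}(\eta)$. If $\eta$ were eventually zero, all late shifts of $\alpha$ would equal $n^\infty$, contrary to the definition of $\eta$. So $\eta$ is a base sequence. It is not periodic mechanical, since $\alpha$ is outside family III.

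Lemma 10 now applies unless the slope of $\eta$ is rational, with denominator $m\ge2$, and $\eta$ begins with $1^m$. In that case the slope is $1-1/m$. Lemma 10 still applies, with $K=2m$, if $\eta$ begins with $\Phi^{1-1/m}(11)$. If it does not, then $\eta$ can belong to family II only with $\tau\le\frac12$, which would put $\alpha$ in family IV. Hence $\eta$ is outside families I and II. It is switchable by the first case, and Lemma 9 completes (b).

For the "only if" part of (c), suppose that $\alpha$ is not periodic mechanical. Take a sequence of large order $N$ from Lemma 5. It has $\gamma_l\ge1$ for some $l\le\lceil1/\rho\rceil$, because $z_l\ge1$ for such an $l$. Prepend $q-N$ thresholds, equal to $\alpha$ if $\alpha_1\ge2$ and to $\sigma\alpha$ otherwise. The result is proper.

In the first case, the new coefficients vanish. In the second, witnesses have only zeros at the new steps, so $\gamma_i=0$ for $i\le q-N-\ell$. The first nonzero coefficient is thus at bounded distance from position $q-N$. Since infinitely many $N$ are possible, $g(q)\to\infty$. Lemma 2 gives $f(p)/p\to\infty$. □

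*Example 2* The exponent 3 is attained by $\alpha=(1100)^\infty=\Phi^{1/2}(M_{1/2})$ from Example 1. Every sequence with entries $\sigma\alpha$ and $\sigma^2\alpha$ that starts with $\sigma\alpha$ is proper. The relevant words are the suffixes of the words $(01)^r$ and $(01)^r1$. At each length at least 2, one of the two begins with 0, and it alone lies between the two thresholds.

Use $\sigma\alpha$ at step 1 and at two steps of opposite parity in $[2,q-2]$, and use $\sigma^2\alpha$ elsewhere. Each of the two steps removes one family of words. By Remark 1, distinct pairs of steps give distinct inequalities. Hence $g(q)=\Omega(q^2)$ and $f(p)=\Theta(p^3)$.

*Example 3* The exponent 4 is attained by $\alpha=(2101)^\infty=\Psi^{1,0}((1100)^\infty)$, for which $\beta\approx2.5214$. Lift the $\Omega(N^2)$ sequences of order $N$ from Example 2 by Lemma 9. They remain distinguished by Remark 1. The witness $1\cdots12$ gives each of them a positive first coefficient. Prepending $q-N$ thresholds $\alpha$ gives inequalities whose support starts exactly at position $q-N+1$. Summing over $N$ yields $g(q)=\Omega(q^3)$, and so $f(p)=\Theta(p^4)$.

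## 7 Conclusions and Consequences for Algebraic Bases

Theorem 2 shows that the number of facets cannot grow at an intermediate rate. If $f(p)=2^{o(p)}$, then $f(p)=O(p^4)$. For $1<\beta\le2$ the digits are binary and only families I and II occur, so the bound improves to $O(p^3)$. Examples 2 and 3 show that both exponents are best possible.

The words "for infinitely many $p$" in Theorem 2(b) are needed only in special cases. The lengths in our constructions contain an arithmetic progression unless Lemma 5 is used with an irrational slope. By Lemma 2, the exponential bound therefore holds for all large $p$, unless $\alpha$ is $\Phi^\rho(M_\tau)$, $\Psi^{n,b}(M_\tau)$ or $\Psi^{n,b}(\Phi^\rho(M_\tau))$ with $\tau$ irrational.

Some exception is unavoidable. The set $S_p$ depends only on $\alpha_1,\dots,\alpha_p$. Thus, if an irrational $\tau$ is approximated sufficiently well from above by rationals, the bound for family II gives $f(p)\le p^4$ for $\alpha=\Phi^\rho(M_\tau)$ and infinitely many $p$.

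The classification also has an arithmetic consequence. Apart from $M_\rho$ with $\rho$ irrational, all sequences in families I–IV are eventually periodic, so their bases are algebraic integers. For irrational $\rho$, the sequence $M_\rho$ is Sturmian. Bases whose expansion of 1 is Sturmian form a Lebesgue null set and are transcendental [5, Section 5 and Theorem 6.1]. Hence Theorem 2(b) applies to almost every base, and to every algebraic base that is not an algebraic integer. In particular, a rational base has polynomially many facets if and only if it is an integer.

*Example 4* For $\beta=3/2$ we have $\alpha=101000001\cdots$, of slope $1/3$. Since $\alpha_3=1$ and $\sigma^3\alpha\prec\Phi_3(0^\infty)=0001\cdots$, condition (7) holds. The greedy base-$\frac32$ expansions of length $p$ therefore span a 0/1 polytope with at least $2^{cp}$ facets, for some $c>0$ and all large $p$.
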